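# Logarithmically Many Inputs Identify Mixtures of Gaussians and of Nonlinear Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analytic model with $m$ parameters is determined by its values at $2m+1$ generic inputs. In a mixture of $k$ such models, the values seen at different inputs cannot be matched to components, and the known general bounds grow linearly in $k$. We show that logarithmic growth suffices. For a polynomial model of bounded degree in its input, almost every set of $O(m\log k)$ inputs identifies all $k$-component mixtures at once, whatever the ambient dimension. This order is optimal in general. It follows that $\Theta(d^2\log k)$ fixed one-dimensional projections are necessary and sufficient to determine every mixture of $k$ Gaussians in $\mathbb R^d$ with arbitrary covariances. The previous bound was $O(d^2k)$. We also obtain the optimal orders $\Theta(s\log k)$ for mixtures of $s$-sparse regressions and $\Theta(dr\log k)$ for mixtures of rank-$r$ models. Finally, we remove the dependence on the degree. For every analytic model with bounded parameters, including neural networks with analytic activations, some set of $O(m^2\log k)$ inputs identifies all $k$-component mixtures.

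## I. Introduction

Let $f(w;x)$ be a real-valued model with parameter $w\in\mathbb R^m$ and input $x\in\mathbb R^d$. A population consists of $k$ types. Type $a$ has frequency $\pi_a$ and responds to $x$ with $f(w_a;x)$. An experimenter fixes inputs $x_1,\dots,x_D$ and observes the distribution of responses at each of them, but not which type gave which response. The goal is to make $D$ small while ensuring that these distributions determine every possible population.

Two basic problems of learning theory have this form. One is the identification of a mixture of regressions from a fixed design. The other is the identification of a Gaussian mixture from one-dimensional projections. There $x$ is a direction, and the component $\mathcal N(\mu,\Sigma)$ is seen through $\langle\mu,x\rangle$ and $x^\top\Sigma x$.

Table I summarizes earlier work. For $k=1$, Sontag [14] proved that $2m+1$ generic inputs suffice for any analytic model. One can apply his theorem, or the finite witness theorem of Amir et al. [2], to the moment generating function of the response. This gives $O(mk)$ inputs for mixtures. Hennig's criterion for linear regressions [6] is also linear in $k$. So is the Cramér–Wold theorem for Gaussian mixtures of Fraiman, Moreno and Ransford [5], who show that linear growth is necessary for certain symmetric sets of directions.

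To our knowledge, the only earlier logarithmic bound concerns linear projections of planar point sets. It is due to Matoušek, Přívětivý and Škovroň [11]. Dym et al. [4] ask whether a similar bound holds for point sets in higher dimensions; see also [9].

**Table I.** Numbers of fixed inputs that identify all $k$-component mixtures.

| Work | Model | Inputs | Designs |
|---|---|---|---|
| [14], [2] | Analytic | $O(mk)$ | Almost all |
| [6], [4] | Linear in $\mathbb R^d$ | $O(dk)$ | General position |
| [11] | Planar point sets | $O(\log k\log\log k)$ | Almost all |
| [5] | Arbitrary Gaussians | $O(d^2k)$ | Almost all |
| Theorem 1 | Polynomial, degree $q$ in $x$ | $O(qm\log k)$ | Almost all |
| Corollary 1 | Arbitrary Gaussians | $\Theta(d^2\log k)$ | Almost all |
| Theorem 3 | Polynomial, any degree | $O(m^2\log k)$ | Almost all |
| Theorem 3 | Analytic, bounded parameters | $O(m^2\log k)$ | Some |

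The order of quantifiers matters. If the mixture is fixed before the inputs are drawn, a single random input separates all its components almost surely. This is the setting of [7], [8] and [15]. Here the mixture may depend on the design, so its components can coincide at the chosen inputs. We determine how large the design must be before some input is forced to isolate a component.

The proof has two parts. First, we show that if each member of a set of low-degree univariate polynomials meets another member at many generic points, then the set is exponentially large. This does not directly give our bounds for nonlinear models, whose linear span can have huge or infinite dimension. The second part places the inputs in tight groups along a curve. Inside a suitable group, differences of components behave like polynomials whose degree is controlled by the number of parameters.

Closely spaced directions were used by Kalai, Moitra and Valiant [7] to match the components of a fixed mixture across projections. We use them to bound orders of vanishing. Algebraic independence has been used to limit coincidences in [11] and, for unit distances, by Alon, Bucić and Sauermann [1].

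Section II gives definitions and the results we quote. Section III treats polynomial models and Gaussian mixtures. Section IV treats analytic models. The longer proofs are in the Appendix.

## II. Background

We write $\log$ for the logarithm to base 2. A *model* is a family $\mathcal F=\{f(w;\cdot):w\in W\}$ of real functions on $\mathbb R^d$, where $W\subseteq\mathbb R^m$. We assume that it has more than one member.

- The model is *polynomial* if $W=\mathbb R^m$ and $f$ is a polynomial in $(w,x)$.
- It is *bounded analytic* if $W$ is a compact box and $f$ is real analytic on $U\times\mathbb R^d$ for an open set $U\supset W$.

A *$k$-mixture* is a probability measure $\sum_a\pi_a\delta_{g_a}$ on $\mathcal F$ with at most $k$ atoms. Parameters that give the same function are thus identified. The *response law* at $x$ is $\sum_a\pi_a\delta_{g_a(x)}$. A design $(x_1,\dots,x_D)$ *identifies $k$-mixtures* if any two $k$-mixtures with the same response laws at all the $x_i$ are equal. Adding independent Gaussian noise of known variance to the responses does not change this notion, since convolution with a Gaussian is injective.

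An *obstruction* for a design is a set of $n$ distinct functions in $\mathcal F$, with $2\le n\le2k$, such that at every $x_i$ each of them agrees with another. An obstruction takes at most $n/2$ values at each input.

**Lemma 1.** *A design with no obstruction identifies $k$-mixtures.*

*Proof.* Suppose that two distinct mixtures have the same response laws. Their difference is a signed measure with between $2$ and $2k$ atoms, and its image under evaluation at each $x_i$ is zero. So no atom is alone in taking its value at $x_i$, and the atoms form an obstruction. ∎

We use two published results.

**Fact 1** (Sontag [14]). *For a bounded analytic model there are $2m+1$ inputs such that any two members of $\mathcal F$ that agree on them are equal.*

Call a set or function *definable* if it is globally subanalytic. This class contains the semialgebraic sets and the restrictions of analytic functions to compact boxes. It is closed under products, Boolean operations and projections [3].

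**Fact 2** (definable choice [3]; Puiseux's theorem with parameters [13], [10]). *A definable family of nonempty sets has a definable selection. Moreover, let $h$ be a definable real function on $\Omega\times(0,\varepsilon_0)$, where $\Omega$ is a nonempty open box. Then there are a nonempty open box $\Omega'\subseteq\Omega$, a number $\varepsilon_1>0$, and integers $e\ge1$ and $r\ge0$, such that $\varepsilon^rh(\xi,\varepsilon^e)$ extends analytically from $\Omega'\times(0,\varepsilon_1)$ to $\Omega'\times(-\varepsilon_1,\varepsilon_1)$.*

## III. Main Results

We first give upper and lower bounds for general polynomial models. We then apply them to Gaussian mixtures and to mixtures with sparse or low-rank components.

### A. Mixtures of polynomial models

**Theorem 1.** *Let $\mathcal F$ be a polynomial model with $m$ parameters and degree at most $q$ in $x$, where $q\ge1$. Let $N$ be the dimension of the span of $\{g-g':g,g'\in\mathcal F\}$, and put*
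$$L=\min\{2mq,\ N-1\}.$$
*If $D>2(L+2)\log(2k)$, then every design outside a proper algebraic subset of $(\mathbb R^d)^D$ identifies $k$-mixtures.*

In particular, more than $4(mq+1)\log(2k)$ independent Gaussian inputs suffice with probability one. No separation between components and no lower bound on their weights is needed.

The lower bound is the classical cube construction of discrete tomography (see [11], [4]), stated for spaces of functions.

**Theorem 2.** *Suppose that $\mathcal F$ contains $g_0+g$ for all sufficiently small $g$ in a linear space of functions of dimension $M\ge2$. Then no design with $D\le(M-1)\lfloor\log(2k)\rfloor$ identifies $k$-mixtures.*

*Proof.* Split the inputs into $\ell=\lfloor\log(2k)\rfloor$ groups of size at most $M-1$. Choose a nonzero $g_j$ in the space that vanishes on group $j$. Rescale the $g_j$ so that the $2^\ell$ functions $g_S=g_0+\sum_{j\in S}g_j$ are distinct and belong to $\mathcal F$.

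Take the uniform mixtures over even and over odd $|S|$. They are distinct, and each has $2^{\ell-1}\le k$ atoms. At an input of group $j$, the bijection $S\mapsto S\triangle\{j\}$ preserves values, so the response laws agree. ∎

### B. Mixtures of arbitrary Gaussians

**Corollary 1.** *For $d\ge2$, let $D^*(d,k)$ be the least number of fixed directions whose projections distinguish all mixtures of at most $k$ Gaussians in $\mathbb R^d$ with positive definite covariances. Then*
$$\tfrac12(d-1)(d+2)\lfloor\log(2k)\rfloor<D^*(d,k)\le(d+1)(d+2)\log(2k)+1.$$
*Almost every choice of more than $(d+1)(d+2)\log(2k)$ directions suffices.*

*Proof.* Associate with $\mathcal N(\mu,\Sigma)$ the function $\langle\mu,x\rangle+x^\top\Sigma x$. This association is injective. Finite mixtures of univariate Gaussians are identifiable [16]. Hence the projection on $x\ne0$ determines the law of the pair $(\langle\mu,x\rangle,x^\top\Sigma x)$, and therefore the response law at $x$. Apply Theorem 1 with $N=d(d+3)/2$.

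For the lower bound, take zero means and covariances near $I$. The projected mixture is then determined by the response law. Apply Theorem 2 with $M=d(d+1)/2$. ∎

The ratio of the two bounds tends to 2 as $d$ and $k$ grow.

### C. Sparse and low-rank components

The next families are not linear spaces, and their spans can be much larger than their parameter counts.

**Corollary 2.** *Let $d\ge2$, $2\le s\le d$ and $1\le r\le d$. The least size of a design that identifies $k$-mixtures is:*

1. *$\Theta(s\log 2k)$ for regressions $x\mapsto\langle\beta,x\rangle$ with $s$-sparse $\beta\in\mathbb R^d$;*
2. *$\Theta(dr\log 2k)$ for regressions $X\mapsto\langle A,X\rangle$ with $A\in\mathbb R^{d\times d}$ of rank at most $r$;*
3. *$\Theta(dr\log 2k)$ for projections of Gaussians with arbitrary means and $\operatorname{rank}(\Sigma-I)\le r$.*

*The constants are absolute, and almost every design attains the upper bounds.*

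*Proof.* (1) Take a polynomial curve $v:\mathbb R\to\mathbb R^d$ through the standard basis vectors. The vectors $\sum_{j\le s}c_jv(y_j)$ include all $s$-sparse vectors, so Theorem 1 applies with $m=2s$ and $q=1$. Vectors with a fixed support give $M=s$ in Theorem 2.

(2) Write $A=UV^\top$, so that $m=2dr$ and $q=1$. Matrices supported on the first $r$ rows give $M=dr$.

(3) Write $\Sigma=I+UV^\top$ and argue as in Corollary 1, with $m=d+2dr$ and $q=2$. For the lower bound when $r=1$, vary only the mean, which gives $M=d$. When $r\ge2$, fix the mean at zero and let $\Sigma-I$ be supported on the union of the first $h=\lfloor r/2\rfloor$ rows and the first $h$ columns. These symmetric matrices have rank at most $r$ and form a space of dimension $hd-h(h-1)/2$. ∎

## IV. Generalization to Arbitrary Analytic Models

The degree of a deep polynomial network is exponential in its depth, and a sigmoid network has no finite degree. The next theorem depends only on the number of parameters.

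**Theorem 3.** *Put*
$$D_1=4m\big(\lfloor4(m+2)\log(2k)\rfloor+1\big).$$

1. *For every bounded analytic model with $m$ parameters, some design of $D_1$ inputs identifies $k$-mixtures.*
2. *For every polynomial model with $m$ parameters, of any degree, almost every design of $D_1$ inputs identifies $k$-mixtures.*

**Corollary 3.** *Fix a neural network architecture with $m$ weights in a bounded range and with analytic activations, such as tanh, sigmoid, softplus or GELU. There are $O(m^2\log 2k)$ inputs whose response laws determine every mixture of $k$ functions computed by this architecture.*

*Proof.* The output is jointly analytic in the weights and the input. ∎

The new difficulty is that few parameters do not imply a small order of vanishing. For example, $c(x-\beta)^q$ has two parameters and can vanish to order $q$ at any prescribed point. To do so, however, its parameter $\beta$ must follow that point. We use $4m$ groups of inputs that move independently, and show that each component can follow at most $m$ of them. At a group that neither of two components follows, their difference vanishes to order at most $m$.

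Theorem 2 shows that the dependence on $k$ in Theorem 3 is optimal. We do not know whether $m^2$ can be replaced by $m$, or whether part 1 holds for almost every design. All our results concern exact identification. They give no bound on conditioning or on the time needed to recover the mixture.

## Appendix: Proofs

Throughout, $\mathbb F$ is a field of characteristic zero. In Sections A and B, the elements $t_1,\dots,t_D\in\mathbb F$ are algebraically independent over $\mathbb Q$. The polynomials and series considered there may depend on the $t_i$ in any way.

### A. Coincidences among polynomials

**Lemma 2.** *Let $A\subset\mathbb F[T]$ be a set of $n\ge1$ polynomials of degree at most $L$. Suppose that for each $p\in A$ there are at least $\delta$ indices $i$ such that $p(t_i)=p'(t_i)$ for some $p'\in A\setminus\{p\}$. Then $\delta\le(L+2)\log n$.*

*Proof.* Enlarge $\mathbb F$ by adjoining a new transcendental $\tau$. Let $H_i\subseteq\mathbb F^A$ be the space of vectors that are constant on the fibers of $p\mapsto p(t_i)$. It is defined by equations of the form $y_p=y_{p'}$, and it is closed under coordinatewise products. For $j\ge0$, put
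$$S_j=\{g\in\mathbb F[T]^A:\ \deg g\le j,\ g(t_i)\in H_i\text{ for all }i\},$$
and put $S_{-1}=0$. Let $S_j^i$ be the same space with the $i$th condition omitted. Define
$$E_j=\{g(\tau):g\in S_j\},\qquad \rho_j=\dim E_j,\qquad R_j=\sum_i\dim\frac{E_j+H_i}{H_i}.$$

For any $u\notin\{t_1,\dots,t_D\}$, the kernel of evaluation at $u$ on $S_j$ is $(T-u)S_{j-1}$. So the image has dimension $\dim S_j-\dim S_{j-1}=\rho_j$, whichever such $u$ is used.

The sequence $\rho_j$ is nondecreasing. The all-ones vector gives $\rho_0\ge1$, and the multiples of $\prod_i(T-t_i)$ give $\rho_j=n$ for $j\ge D$. Put $\alpha_j=\rho_j-\rho_{j-1}\ge0$, with $\rho_{-1}=0$.

*Step 1: an upper bound on $R_j$.* Keep the spaces $H_i$ fixed and compare
$$S_j=\{g\in S_j^i:g(t_i)\in H_i\}\quad\text{and}\quad\{g\in S_j^i:g(\tau)\in H_i\}.$$
These are the kernels of one matrix of integer polynomials, evaluated at two algebraically independent tuples. They therefore have the same dimension. Since $S_j\subseteq S_j^i$, it follows that
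$$\dim(S_j^i/S_j)=\dim\frac{\{g(\tau):g\in S_j^i\}+H_i}{H_i}\ge\dim\frac{E_j+H_i}{H_i}.$$

The quotients $S_j^i/S_j$ are linearly independent. Indeed, suppose that $g_i\in S_j^i$ and $\sum_ig_i\in S_j$. Evaluation at $t_l$ gives $g_l(t_l)\in H_l$, so $g_l\in S_j$ for every $l$. Hence $G=S_j+\sum_iS_j^i$ has dimension at least $\dim S_j+R_j$.

On the other hand, $(T-t_i)S_j^i\subseteq S_{j+1}$. So the values of $G$ at any $u\notin\{t_1,\dots,t_D\}$ lie in a space of dimension $\rho_{j+1}$. An element of $G$ is determined by its values at $j+1$ such points, which gives $\dim G\le(j+1)\rho_{j+1}$. Therefore
$$R_j\le(j+1)\rho_{j+1}-\sum_{l=0}^j\rho_l=\sum_{l=1}^{j+1}l\alpha_l.\tag{1}$$

*Step 2: a lower bound.* The vector $(p)_{p\in A}$ belongs to $S_L$. Its value $h=(p(\tau))_{p\in A}$ has distinct coordinates, and $hE_j\subseteq E_{j+L}$.

Let $A_i$ be the union of the fibers at $t_i$ that have more than one element. If both $y$ and $hy$ lie in $H_i$, then $y$ vanishes on $A_i$. Considering the map $y\mapsto(y,hy)$ modulo $H_i$, we get
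$$\dim(E_j|_{A_i})\le\dim\frac{E_j+H_i}{H_i}+\dim\frac{E_{j+L}+H_i}{H_i}.$$
Choose $J\subseteq A$ of size $\rho_j$ such that restriction $E_j\to\mathbb F^J$ is an isomorphism. The left side is at least $|J\cap A_i|$, and each element of $J$ lies in at least $\delta$ of the sets $A_i$. Summing over $i$ gives
$$\delta\rho_j\le R_j+R_{j+L}.\tag{2}$$

*Step 3: combining the bounds.* Let $Z(z)=\sum_l\alpha_lz^l$, so that $Z(0)\ge1$ and $Z(1)=n$. For $0<z<1$, the definition of $\alpha_l$ and (1) give
$$\sum_j\rho_jz^j=\frac{Z(z)}{1-z},\qquad\sum_jR_jz^j\le\frac{Z'(z)}{1-z}.$$
By (2), $\delta Z\le(1+z^{-L})Z'$. Thus
$$\frac{Z'(z)}{Z(z)}\ge\delta\frac{z^L}{1+z^L}\ge\delta\frac{z^{L+1}}{1+z^{L+2}}.$$
The last step follows from $z^L(1-z)(1-z^{L+1})\ge0$. Integration over $(0,1)$ gives $\ln n\ge\delta\ln2/(L+2)$. ∎

### B. Coincidences among series

Let $\mathcal R=\mathbb F[[u]]((\varepsilon))$ be the ring of Laurent series in $\varepsilon$ whose coefficients are power series in $u$. Write a nonzero $\Delta\in\mathcal R$ as $\varepsilon^\nu(g(u)+O(\varepsilon))$ with $g\ne0$. The *contact order* of $\Delta$ is the order of vanishing of $g$ at $u=0$.

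**Lemma 3.** *Let $A\subset\mathcal R$ have $n\ge1$ elements, and suppose that every difference of two distinct elements has contact order at most $L$. Then, for every integer $e\ge1$,*
$$\sum_{i=1}^D\Big(n-\big|\{F|_{u=\varepsilon^et_i}:F\in A\}\big|\Big)\le(L+2)\,n\log n.$$

*Proof.* Substitute $u=\varepsilon^eT$, which maps $\mathcal R$ into $\mathbb F[T]((\varepsilon))$. Consider a difference $\sum_jb_j(\varepsilon)u^j$ with $\varepsilon$-order $\nu$ and contact order $\ell$. After substitution, its $T^\ell$ term has $\varepsilon$-order exactly $\nu+e\ell$, and every higher power of $T$ has larger order. So the difference stays nonzero, and its lowest coefficient in $\varepsilon$ is a polynomial of degree at most $L$.

We now regard $A$ as a subset of $\mathbb F[T]((\varepsilon))$. For any finite subset $C$ of this ring, put
$$c(C)=\sum_i\big(|C|-|\{F(t_i):F\in C\}|\big).$$
We prove $c(A)\le(L+2)n\log n$ by induction on $n$. The case $n=1$ is trivial.

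Let $\nu$ be the least $\varepsilon$-order of a difference in $A$, and fix $F_0\in A$. Classify $F\in A$ by the coefficient of $\varepsilon^\nu$ in $F-F_0$. This gives classes $A_1,\dots,A_r$ with $r\ge2$ and sizes $n_1\ge\dots\ge n_r$. They correspond to distinct polynomials $p_1,\dots,p_r$ of degree at most $L$.

Let $c_j$ count the indices $i$ for which $p_j(t_i)=p_l(t_i)$ for some $l<j$. At every other index, $A_j$ shares no value with an earlier class. Hence
$$c(A)\le\sum_jc(A_j)+\sum_jn_jc_j.\tag{3}$$

By Lemma 2, any set of $s$ of the polynomials has a member whose removal lowers $c$ by at most $(L+2)\log s$. Removing members one at a time gives, for every $s\le r$,
$$\sum_{j\le s}c_j=c(\{p_1,\dots,p_s\})\le(L+2)\sum_{j\le s}\log j.$$
The $n_j$ are nonincreasing, and $j\le n/n_j$. Summation by parts therefore gives
$$\sum_jn_jc_j\le(L+2)\sum_jn_j\log j\le(L+2)\sum_jn_j\log\frac n{n_j}.$$
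Insert this and the inductive bounds $c(A_j)\le(L+2)n_j\log n_j$ into (3). ∎

### C. Families of obstructions

For a polynomial model we now allow complex parameters and inputs in the definition of an obstruction. By Chevalley's theorem, the set of designs in $(\mathbb C^d)^D$ that have an obstruction is constructible. So either it lies in a proper algebraic subset, or the following holds:

$(*)$ There is a nonzero polynomial $P$ such that every complex design with $P\ne0$ has an obstruction.

In the first case, Lemma 1 shows that all real designs outside a proper algebraic subset identify $k$-mixtures. To prove Theorem 1 and part 2 of Theorem 3, it is therefore enough to refute $(*)$.

**Lemma 4.** *Consider a polynomial model with complex parameters, or a bounded analytic model. Let $x(\xi,\varepsilon)$ be a design that depends polynomially on real variables $(\xi,\varepsilon)$. Suppose that it has an obstruction throughout a nonempty bounded open box $\Omega\times(0,\varepsilon_0)$.*

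*Then there are integers $e\ge1$, $r\ge0$ and $2\le n\le2k$, a nonempty open box $\Omega'\times(0,\varepsilon_1)$, and parameter maps $w_1,\dots,w_n$ on this box, such that:*

1. *the functions $f(w_a(\xi,\varepsilon);\cdot)$ form an obstruction for $x(\xi,\varepsilon^e)$;*
2. *the pairs that agree at each input do not depend on $(\xi,\varepsilon)$;*
3. *each $\varepsilon^rw_a$ extends analytically across $\varepsilon=0$, with $r=0$ in the bounded analytic case.*

*Proof.* Distinctness of two functions can be tested by comparing coefficients in the polynomial case, and on the inputs of Fact 1 in the analytic case. So being an obstruction is a definable relation, where we identify $\mathbb C$ with $\mathbb R^2$. Choose an obstruction definably.

There are finitely many possibilities for its size and its pattern of agreements. Encode them by an integer-valued definable function. By Fact 2, this function is continuous, hence constant, on a smaller box adjacent to $\varepsilon=0$.

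Now apply Fact 2 to each real coordinate of each $w_a$, shrinking the box each time, and take common values of $e$ and $r$. A bounded function has no negative powers of $\varepsilon$ in its expansion, so we can take $r=0$ when $W$ is compact. ∎

### D. Proof of Theorem 1

Let $\mathcal C$ be the Zariski closure of
$$\{\lambda(f(w;\cdot)-f(w';\cdot)):\lambda\in\mathbb C,\ w,w'\in\mathbb C^m\}$$
in the space of polynomials of degree at most $q$. It is a cone, and its projectivization has dimension at most $2m$.

*Step 1: choosing a curve.* We claim that there is a polynomial curve $\gamma:\mathbb C\to\mathbb C^d$ such that
$$g\circ\gamma\text{ vanishes to order at most }L\text{ at }0,\quad\text{for all }g\in\mathcal C\setminus\{0\}.\tag{4}$$

Suppose first that $L=N-1$. The cone $\mathcal C$ lies in a complex linear space of dimension $N$. Take a curve through finitely many points whose values determine every polynomial of degree at most $q$. A basis of the space restricts to linearly independent polynomials on this curve, so their Wronskian is not identically zero. Shift the parameter so that the Wronskian is nonzero at $0$. This gives (4).

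Now suppose that $L=2mq$. We use an elementary case of the standard dimension estimates for jet spaces [12]. Let $\mathcal J=(\mathbb C[u]/(u^{L+1}))^d$. For a nonzero $g$ of degree at most $q$, put
$$\mathcal J_g=\{\gamma\in\mathcal J:g\circ\gamma\equiv0\bmod u^{L+1}\}.$$
If $g$ is constant, this set is empty. Otherwise, after scaling and a linear change of coordinates, $g$ is monic of degree at most $q$ in its first variable.

Fix polynomial representatives of $\gamma_2,\dots,\gamma_d$, and factor
$$g(y,\gamma_2,\dots,\gamma_d)=\prod_j(y-r_j)$$
over the field of Puiseux series in $u$. If $\gamma\in\mathcal J_g$, then some $\gamma_1-r_j$ has order at least $(L+1)/q>2m$. This leaves finitely many choices for the first $2m+1$ coefficients of $\gamma_1$. So $\mathcal J_g$ has codimension at least $2m+1$.

It follows that the variety of pairs $([g],\gamma)$ with $g\in\mathcal C\setminus\{0\}$ and $\gamma\in\mathcal J_g$ has dimension less than $\dim\mathcal J$. Some $\gamma$ lies outside its projection, and this $\gamma$ satisfies (4).

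*Step 2: shrinking the design.* Assume $(*)$. Choose algebraically independent real numbers $t_1,\dots,t_D$. Adding a multiple of $u^{L+1}$ to $\gamma$ preserves (4). By interpolation we may therefore assume that $P(\gamma(t_1),\dots,\gamma(t_D))\ne0$.

Then $P(\gamma(\varepsilon t_1),\dots,\gamma(\varepsilon t_D))$ is a nonzero polynomial in $\varepsilon$. So the design $x_i=\gamma(\varepsilon t_i)$ has an obstruction for all small $\varepsilon>0$. Apply Lemma 4 with a dummy variable $\xi$, and then fix $\xi$. We obtain convergent Laurent series $w_1(\varepsilon),\dots,w_n(\varepsilon)$.

For $a\ne a'$, the lowest coefficient in $\varepsilon$ of $f(w_a;\cdot)-f(w_{a'};\cdot)$ is a nonzero limit of elements of $\mathcal C$. It therefore belongs to $\mathcal C$. By (4), the series
$$F_a=f(w_a(\varepsilon);\gamma(u))\in\mathbb C[[u]]((\varepsilon))$$
are distinct, and their differences have contact order at most $L$.

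These series take at most $n/2$ values at each $u=\varepsilon^et_i$. Lemma 3 gives $Dn/2\le(L+2)n\log n$. Since $n\le2k$, this contradicts the assumption on $D$. ∎

### E. Proof of Theorem 3

Put $B=4m$ and $D_0=\lfloor4(m+2)\log(2k)\rfloor+1$, so that $D_1=BD_0$. Choose algebraically independent real numbers $t_{b,i}$, for $b\le B$ and $i\le D_0$.

*Step 1: a family of designs.* Choose a real polynomial curve $\gamma$ on which distinct members of the model have distinct restrictions. In the analytic case, let it pass through the inputs of Fact 1. In the polynomial case, let it pass through finitely many real points whose values determine all polynomials of the relevant degree. For $\xi\in\mathbb R^B$, consider the design
$$x_{b,i}(\xi,\varepsilon)=\gamma(\xi_b+\varepsilon t_{b,i}).$$

If part 1 fails, then all these designs have obstructions, by Lemma 1.

If part 2 fails, then $(*)$ holds. By interpolation we may also require that $(\gamma(t_{b,i}))_{b,i}$ be a real design with $P\ne0$. The polynomial $P(x(\xi,\varepsilon))$ is then nonzero at $(\xi,\varepsilon)=(0,1)$. Its lowest coefficient in $\varepsilon$ is nonzero at some real $\xi$, so it has no zero on some box $\Omega\times(0,\varepsilon_0)$.

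In either case Lemma 4 provides $w_1,\dots,w_n$. Let $\mathbb F$ be the field of fractions of the complex-valued real-analytic functions on $\Omega'$, and put $K=\mathbb F((\varepsilon))$. We regard each $w_a$ as an element of $K^m$. The derivatives $\partial_c=\partial/\partial\xi_c$ act coefficientwise on $K$ and on $\mathcal R=\mathbb F[[u]]((\varepsilon))$.

*Step 2: each component follows at most $m$ groups.* Put
$$\mathcal K_a=\Big\{\eta\in K^B:\sum_c\eta_c\,\partial_cw_a=0\Big\}.$$
This space has dimension at least $B-m$ over $K$. Call $b$ *free for $a$* if there is an $\eta\in\mathcal K_a$ with $\eta_b=1$ and all coordinates in $\mathbb F[[\varepsilon]]$.

At least $B-m$ indices are free for each $a$. To see this, write a basis of $\mathcal K_a$ as the rows of a matrix. Choose a nonzero maximal minor of least $\varepsilon$-order, and multiply on the left by the inverse of the corresponding submatrix. The chosen columns now form an identity matrix. By Cramer's rule, all entries lie in $\mathbb F[[\varepsilon]]$. Hence every chosen column is free.

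By averaging, some $b$ is free for all but $mn/B=n/4$ of the components. Fix this $b$, and let $V$ be the set of components for which it is free. Then $|V|\ge3n/4$.

*Step 3: the contact order is at most $m$.* Define elements of $\mathcal R$ by expanding
$$F_a=f\big(w_a;\gamma(\xi_b+u)\big),\qquad G_{a,j}=\frac{\partial f}{\partial w_j}\big(w_a;\gamma(\xi_b+u)\big),\quad 1\le j\le m.$$
The $F_a$ are distinct, by the choice of $\gamma$ and analyticity in $u$.

For $\eta\in K^B$ with $\eta_b=1$, consider the derivation
$$\nabla_\eta=\sum_c\eta_c\partial_c-\partial_u.$$
It annihilates $\xi_b+u$. The chain rule therefore gives
$$\nabla_\eta F_a=\sum_{j=1}^m\Big(\sum_c\eta_c\,\partial_cw_{a,j}\Big)G_{a,j}.\tag{5}$$
By the same computation, if $\eta\in\mathcal K_a$, then $\nabla_\eta$ annihilates $F_a$ and every $G_{a,j}$.

Take distinct $a,a'\in V$. Let $\eta\in\mathcal K_a$ and $\eta'\in\mathcal K_{a'}$ be vectors that show $b$ to be free. Put $\Delta=F_a-F_{a'}$, and let $\mathcal T$ be the $K$-span of $G_{a',1},\dots,G_{a',m}$.

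By (5), $\nabla_\eta\Delta=-\nabla_\eta F_{a'}\in\mathcal T$. Also $\nabla_{\eta'}\mathcal T\subseteq\mathcal T$, because $\nabla_{\eta'}$ maps $K$ into $K$ and annihilates the generators of $\mathcal T$. Consequently
$$\Delta_j:=\nabla_{\eta'}^{\,j-1}\nabla_\eta\Delta\in\mathcal T\qquad\text{for all }j\ge1.$$

Write $\Delta=\varepsilon^\nu(g+O(\varepsilon))$, where $g$ has order $\ell$ in $u$. The coordinates of $\eta$ contain no negative powers of $\varepsilon$. So the coefficient of $\varepsilon^\nu$ in $\nabla_\eta\Delta$ is
$$\sum_c(\eta_c|_{\varepsilon=0})\,\partial_cg-\partial_ug,$$
and no lower power of $\varepsilon$ occurs. The sum has order at least $\ell$ in $u$. If $\ell\ge1$, the last term has order exactly $\ell-1$. The same reasoning applies to $\nabla_{\eta'}$.

Thus, for $1\le j\le\ell$, we have $\Delta_j=\varepsilon^\nu(g_j+O(\varepsilon))$ with $g_j$ of order exactly $\ell-j$. The $g_j$ are linearly independent over $\mathbb F$. A linear relation among the $\Delta_j$ over $K$ would give one among the $g_j$, by taking its lowest term in $\varepsilon$. So $\Delta_1,\dots,\Delta_\ell$ are linearly independent over $K$, and
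$$\ell\le\dim_K\mathcal T\le m.$$

*Step 4: counting.* The series $F_a|_{u=\varepsilon^et_{b,i}}$ is the expansion of $f(w_a;x_{b,i}(\xi,\varepsilon^e))$. For each $i$, these $n$ series take at most $n/2$ values, so those with $a\in V$ do as well. Apply Lemma 3 to $\{F_a:a\in V\}$, with $L=m$ and the points $t_{b,1},\dots,t_{b,D_0}$. It gives
$$\frac{D_0n}{4}\le D_0\Big(|V|-\frac n2\Big)\le(m+2)\,n\log n.$$
Hence $D_0\le4(m+2)\log(2k)$, which contradicts the choice of $D_0$. ∎
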